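# A short proof that the residual covariance operator is asymptotically unbiased in functional linear regression with functional outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crambes, Hilgert and Manrique showed that the residuals of a functional principal component regression give an asymptotically unbiased estimator of the noise covariance operator, in nuclear norm. This note derives their theorem from one orthogonal change of the observations and one elementary inequality. No convergence result for the empirical covariance operator or its eigenvalues is needed. The proof gives an explicit bound under second moments only.

*Keywords:* functional linear regression, noise covariance operator, canonical form, nuclear norm

## 1. Introduction

Let $H=\mathbb L^2([0,1])$, and let a functional response $Y$ depend on a functional covariate $X$ according to

$$Y=SX+\varepsilon. \tag{1}$$

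The unknown operator $S:H\to H$ is linear and bounded. The random functions $X$ and $\varepsilon$ are independent and centered, with $\mathbb E\|X\|^2<\infty$ and $\mathbb E\|\varepsilon\|^2<\infty$. The covariance operator $\Gamma_\varepsilon$ of the noise is to be estimated from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

Crambes, Hilgert & Manrique [1] regress the responses on the first $k_n$ empirical principal components and form the covariance of the residuals. Their main result [1, Theorem 3.2] states that the bias of this estimator tends to zero in nuclear norm. Their proof, the only one we know of, computes the bias through an expansion into seven terms. It then compares the empirical eigenvalues with the true ones, using a perturbation inequality and a fourth moment bound from Horváth & Kokoszka [2].

Both stages can be avoided. After a rotation of the sample, the estimator is an average of $n-k_n$ tensor squares, whose expectations are immediate. The resulting bias is small because the $k$th largest of finitely many nonnegative numbers is at most their sum divided by $k$.

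The rotation is a classical device: it is the reduction of a linear model to canonical form, see Scheffé [3] and Anderson [4]. For scalar responses, Slawski [5, Section 2.2] and Wahl [6, Section 1.3] use the same coordinates to study prediction by principal component regression, and van der Veen [7] computes the expected residual sum of squares. Averyanov & Celisse [8, Section 5.4.2] estimate a scalar noise variance from the last rotated responses. The contribution of this note is to show that this device gives the operator theorem of [1] in a few lines, under weaker assumptions.

Section 2 fixes the notation and the estimator of $S$. The results are stated and discussed in Section 3, and proved in Section 4.

## 2. Estimation of $S$

### 2.1. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H$, $A'$ for the adjoint of $A$, and $f\otimes g=\langle g,\cdot\rangle f$. Thus $\Gamma_\varepsilon=\mathbb E[\varepsilon\otimes\varepsilon]$. The operator norm is $\|\cdot\|_\infty$. The nuclear norm $\|\cdot\|_{\mathcal N}$ and the Hilbert–Schmidt norm $\|\cdot\|_{HS}$ are the $\ell^1$ and $\ell^2$ norms of the singular values, so that $\|A\|_{HS}\le\|A\|_{\mathcal N}$.

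Two standard properties will be used. The nuclear norm of a positive self-adjoint operator is its trace, and $\sum_j\|Ae_j\|^2\le\|A\|_{HS}^2$ for every orthonormal family $(e_j)$.

### 2.2. Construction of the estimator

Set

$$\hat\Delta_n=\frac1n\sum_{i=1}^nY_i\otimes X_i,\qquad \hat\Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i=\sum_{j=1}^n\hat\lambda_j\,\hat v_j\otimes\hat v_j,$$

where $\hat\lambda_1\ge\dots\ge\hat\lambda_n\ge0$ and the $\hat v_j$ are orthonormal. Any choice of the $\hat v_j$ that is a measurable function of $X_1,\dots,X_n$ is allowed.

Throughout, $k$ is an integer such that $1\le k<n$ and $\hat\lambda_k>0$ almost surely. This ensures that the principal component estimator is defined:

$$\hat S_k=\hat\Delta_n\sum_{j=1}^k\hat\lambda_j^{-1}\,\hat v_j\otimes\hat v_j. \tag{2}$$

## 3. Estimation of $\Gamma_\varepsilon$ and its trace

### 3.1. The plug-in estimator

With residuals $\hat\varepsilon_i=Y_i-\hat S_kX_i$, the estimator studied in [1] is

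$$\hat\Gamma_{\varepsilon,n}=\frac1{n-k}\sum_{i=1}^n\hat\varepsilon_i\otimes\hat\varepsilon_i.$$

Given an orthogonal $n\times n$ matrix $U=(u_{ji})$ and a family $Z_1,\dots,Z_n$ in $H$, we call $\tilde Z_j=\sum_iu_{ji}Z_i$, $j=1,\dots,n$, the rotated family.

**Theorem 3.1.** *There is an orthogonal matrix $U$, depending only on $X_1,\dots,X_n$, such that almost surely*

$$\hat\Gamma_{\varepsilon,n}=\frac1{n-k}\sum_{j=k+1}^n\tilde Y_j\otimes\tilde Y_j. \tag{3}$$

*Moreover,*

$$\mathbb E[\hat\Gamma_{\varepsilon,n}]-\Gamma_\varepsilon=\frac n{n-k}\sum_{j=k+1}^n\mathbb E\big[\hat\lambda_j\,S\hat v_j\otimes S\hat v_j\big]. \tag{4}$$

Identity (4) is the bias formula of [1, Theorem 3.1]. It leads directly to the main theorem.

**Theorem 3.2.** *If $\|S\|_{HS}<\infty$, and in particular if $S$ is nuclear, then*

$$\big\|\mathbb E[\hat\Gamma_{\varepsilon,n}]-\Gamma_\varepsilon\big\|_{\mathcal N}\le\Big(\frac1k+\frac1{n-k}\Big)\|S\|_{HS}^2\;\mathbb E\|X\|^2. \tag{5}$$

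*Hence, for $k=k_n$ with $k_n\to\infty$ and $k_n/n\to0$,*

$$\big\|\mathbb E[\hat\Gamma_{\varepsilon,n}]-\Gamma_\varepsilon\big\|_{\mathcal N}\to0\qquad\text{and}\qquad\mathbb E[\operatorname{tr}\hat\Gamma_{\varepsilon,n}]\to\operatorname{tr}\Gamma_\varepsilon. \tag{6}$$

The limits (6) are Theorem 3.2 and Corollary 3.2 of [1], where they are proved under four assumptions:

- (A.1) $S$ is nuclear;
- (A.2) $X$ has a finite fourth moment;
- (A.3) $\hat\lambda_1,\dots,\hat\lambda_{k_n}$ are almost surely distinct and positive;
- (A.4) the eigenvalues of $\Gamma=\mathbb E[X\otimes X]$ are distinct and positive.

Assumption (A.1) and the positivity in (A.3) already imply our hypotheses, so the result of [1] is recovered in full.

### 3.2. Extension to bounded operators

One further inequality, not needed for Theorem 3.2, removes (A.1) and the condition $k_n/n\to0$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $\Gamma$. Their sum is $\mathbb E\|X\|^2<\infty$.

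**Proposition 3.1.** *For every bounded $S$,*

$$\big\|\mathbb E[\hat\Gamma_{\varepsilon,n}]-\Gamma_\varepsilon\big\|_{\mathcal N}\le2\,\|S\|_\infty^2\sum_{j>k/2}\lambda_j.$$

*In particular, (6) holds as soon as $k_n\to\infty$.*

### 3.3. Comments on both proofs

In [1], the coefficient of $\Gamma_\varepsilon$ in $\mathbb E[\hat\Gamma_{\varepsilon,n}]$ results from a cancellation between several terms. These are evaluated with a decomposition of $\hat S_k$ and two trace identities (Lemmas 5.1 and 5.2 there). In (3) nothing has to cancel: there are $n-k$ terms, and each contributes one copy of $\Gamma_\varepsilon$.

Both proofs then bound the bias by a multiple of $\mathbb E\hat\lambda_{k+1}$. Lemma 5.3 of [1] controls this quantity through the mean square convergence of $\hat\Gamma_n$ to $\Gamma$, which is where (A.2) enters. Here it is controlled by the trace of $\hat\Gamma_n$ alone. The operator $\Gamma$ and its spectrum do not appear in the proofs of Theorems 3.1 and 3.2.

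The nuclear norm is written in [1] with eigenvalues rather than singular values. The two definitions agree for the bias, which is self-adjoint. They may differ for $S$, but Proposition 3.1 covers either reading of (A.1).

## 4. Proofs

### 4.1. Proof of Theorem 3.1

We choose $U$ so that

$$\tilde X_j=(n\hat\lambda_j)^{1/2}\,\hat v_j,\qquad j=1,\dots,n. \tag{7}$$

This is the singular value decomposition of the map $T:\mathbb R^n\to H$, $Ta=\sum_ia_iX_i$, for which $TT'=n\hat\Gamma_n$. Explicitly, row $j$ of $U$ is $(n\hat\lambda_j)^{-1/2}T'\hat v_j$ when $\hat\lambda_j>0$. These rows form an orthonormal basis of $(\ker T)^\perp$. The remaining rows are an orthonormal basis of $\ker T$, chosen measurably by the Gram–Schmidt process.

Since $U'U$ is the identity, any two families in $H$ satisfy

$$\sum_{i=1}^nZ_i\otimes W_i=\sum_{j=1}^n\tilde Z_j\otimes\tilde W_j. \tag{8}$$

In particular $\hat\Delta_n=\frac1n\sum_j\tilde Y_j\otimes\tilde X_j$, and (7) gives $\hat\Delta_n\tilde X_j=\hat\lambda_j\tilde Y_j$. By (2),

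$$\hat S_k\tilde X_j=\tilde Y_j\quad(j\le k),\qquad \hat S_k\tilde X_j=0\quad(j>k).$$

The rotated residuals $\tilde Y_j-\hat S_k\tilde X_j$ are therefore $0,\dots,0,\tilde Y_{k+1},\dots,\tilde Y_n$. Applying (8) to the residuals proves (3).

Now condition on $X_1,\dots,X_n$. The matrix $U$ is then fixed, while the $\varepsilon_i$ remain independent and centered with covariance $\Gamma_\varepsilon$. So $\tilde Y_j=S\tilde X_j+\sum_iu_{ji}\varepsilon_i$ has conditional mean $S\tilde X_j$ and conditional covariance $\sum_iu_{ji}^2\,\Gamma_\varepsilon=\Gamma_\varepsilon$. In other words,

$$\mathbb E\big[\tilde Y_j\otimes\tilde Y_j\mid X_1,\dots,X_n\big]=\Gamma_\varepsilon+S\tilde X_j\otimes S\tilde X_j.$$

Both sides are integrable, because $\|\tilde Y_j\|^2\le\sum_i\|Y_i\|^2$. Averaging over $j>k$, taking expectations and using (7), we obtain (4). $\square$

### 4.2. Proof of Theorem 3.2

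The operator (4) is self-adjoint and positive, so its nuclear norm is its trace:

$$\big\|\mathbb E[\hat\Gamma_{\varepsilon,n}]-\Gamma_\varepsilon\big\|_{\mathcal N}=\frac n{n-k}\,\mathbb E\sum_{j=k+1}^n\hat\lambda_j\|S\hat v_j\|^2\le\frac n{n-k}\,\|S\|_{HS}^2\;\mathbb E\hat\lambda_{k+1}. \tag{9}$$

Because the eigenvalues are ordered and nonnegative,

$$k\,\hat\lambda_{k+1}\le\operatorname{tr}\hat\Gamma_n=\frac1n\sum_{i=1}^n\|X_i\|^2.$$

Thus $\mathbb E\hat\lambda_{k+1}\le\mathbb E\|X\|^2/k$. As $\frac n{k(n-k)}=\frac1k+\frac1{n-k}$, this proves (5). The limits (6) follow, since $k_n\to\infty$, $n-k_n\to\infty$ and $|\operatorname{tr}A|\le\|A\|_{\mathcal N}$. $\square$

### 4.3. Proof of Proposition 3.1

Let $m=\lfloor k/2\rfloor$, so that $n/(n-m)\le2$. The average of $\hat\lambda_{k+1},\dots,\hat\lambda_n$ is at most that of $\hat\lambda_{m+1},\dots,\hat\lambda_n$. The equality in (9), which holds for every bounded $S$, therefore yields

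$$\big\|\mathbb E[\hat\Gamma_{\varepsilon,n}]-\Gamma_\varepsilon\big\|_{\mathcal N}\le2\,\|S\|_\infty^2\;\mathbb E\sum_{j=m+1}^n\hat\lambda_j.$$

It remains to show that the last expectation is at most $\sum_{j>m}\lambda_j$. This is a known consequence of Ky Fan's principle [9], see Shawe-Taylor *et al.* [10]. We include the argument.

Let $\Pi_m$ be the orthogonal projection on the span of the first $m$ eigenfunctions of $\Gamma$, and put $p_j=\|\Pi_m\hat v_j\|^2$. Then $0\le p_j\le1$ and $\sum_jp_j\le\|\Pi_m\|_{HS}^2=m$. Consequently

$$\operatorname{tr}\big[(I-\Pi_m)\hat\Gamma_n\big]-\sum_{j=m+1}^n\hat\lambda_j=\sum_{j=1}^m\hat\lambda_j(1-p_j)-\sum_{j=m+1}^n\hat\lambda_jp_j\ge\hat\lambda_{m+1}\Big(m-\sum_{j=1}^np_j\Big)\ge0.$$

Since $\Pi_m$ is not random, the trace on the left has expectation $\operatorname{tr}[(I-\Pi_m)\Gamma]=\sum_{j>m}\lambda_j=\sum_{j>k/2}\lambda_j$. $\square$

## References

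[1] C. Crambes, N. Hilgert, T. Manrique, Estimation of the noise covariance operator in functional linear regression with functional outputs, *Statistics and Probability Letters* 113 (2016) 7–15.

[2] L. Horváth, P. Kokoszka, *Inference for Functional Data with Applications*, Springer, New York, 2012.

[3] H. Scheffé, *The Analysis of Variance*, Wiley, New York, 1959.

[4] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd Edition, Wiley, Hoboken, 2003.

[5] M. Slawski, On principal components regression, random projections, and column subsampling, arXiv:1709.08104 (2017).

[6] M. Wahl, A note on the prediction error of principal component regression, arXiv:1811.02998 (2018).

[7] B. van der Veen, A note on the variance in principal component regression, arXiv:2301.01543 (2023).

[8] Y. Averyanov, A. Celisse, Early stopping and polynomial smoothing in regression with reproducing kernels, arXiv:2007.06827 (2020).

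[9] K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations I, *Proceedings of the National Academy of Sciences USA* 35 (1949) 652–655.

[10] J. Shawe-Taylor, C. K. I. Williams, N. Cristianini, J. Kandola, On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA, *IEEE Transactions on Information Theory* 51 (7) (2005) 2510–2522.
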